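\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal{N}}

\title{\bf Nested ellipsoids and the $n^{2/3}$ limit of Gaussian approximation in binary regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested ellipsoids were proposed by Chopin \& Robert (2010) to compute marginal likelihoods without Markov chain Monte Carlo. We study how this method, and every importance sampler with elliptical contours, depends on the dimension in well-specified probit and logistic regression. There are $n$ observations and $d$ random covariates, for instance independent sub-Gaussian ones, with $\log n\le d=o(n)$. The signal is bounded away from zero and infinity, and the prior is Gaussian with precision $O(d)$. We prove that the total variation distance from the posterior to the nearest Gaussian distribution is $2\Phi\{\kappa^{1/2}d^{3/2}/(2n)\}-1+o_P(1)$, for an explicit $\kappa$. Hence the posterior is asymptotically Gaussian if and only if $d=o(n^{2/3})$, whereas the earlier guarantees known to us require $d=o(n^{1/2})$. When $d^3/n^2\to\infty$, the best elliptical importance sampler needs $\exp[\{\kappa/2+o(1)\}d^3/n^2]$ draws, and mixtures with $\exp\{o(d^3/n^2)\}$ components do not lower the exponent. For ellipsoids built from the mode and the Hessian, the exponent is instead an explicit multiple of $d^2/n$, once this ratio diverges. The lower bounds hold for every radial distribution, and cover nested ellipsoids with a randomised grid.
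\end{abstract}

\section{Introduction}

The evidence of a Bayesian model with prior $\pi$ and likelihood $L$ is
\[
Z=\int L(\theta)\pi(\theta)\dd\theta .
\]
Nested sampling (Skilling, 2006) estimates $Z$ by drawing from the prior under likelihood constraints, a step that usually calls for Markov chain Monte Carlo. Chopin \& Robert (2010, \S5) avoided this step by replacing the likelihood contours with concentric ellipsoids. They argued that the resulting method should improve on Gaussian importance sampling because it integrates along the radius by quadrature, and they observed such an improvement in a probit regression with seven covariates. Their analysis of the effect of dimension concerns ordinary nested sampling only. Chopin \& Ridgway (2017) later found that importance sampling from a well-fitted Gaussian is very efficient for binary regressions of moderate size.

This paper determines how many covariates such methods can handle. The answer depends on how far the posterior is from an elliptical distribution when the dimension $d$ grows with the sample size $n$. Normal approximation in this regime has been studied by Shun \& McCullagh (1995), Ghosal (2000) and Spokoiny (2023), among others. The best total variation guarantees that we know require $d^2=o(n)$, both for the Laplace approximation (Katsevich, 2023a, 2023b) and for the variational Gaussian approximation (Katsevich \& Rigollet, 2024). For the former, the condition cannot be relaxed in general. Katsevich \& Katsevich (2026) go beyond it with higher-order expansions and non-Gaussian approximations.

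We show that, in binary regression, the boundary for Gaussian approximation is $d\asymp n^{2/3}$. The setting is that of Assumption~\ref{as} below: a well-specified probit or logistic model, random sub-Gaussian covariates whose quadratic forms concentrate, a signal of order one, a Gaussian prior, and $\log n\le d=o(n)$. Theorem~\ref{th:tv} gives the limiting distance from the posterior to the set of all Gaussian distributions throughout this range, including the critical window. The exponent $2/3$ also appears in the frequentist theory of likelihood ratio tests (Portnoy, 1988).

We then obtain the cost of computing $Z$. Above the boundary, Theorem~\ref{th:best} identifies the logarithm of the required number of draws, to first order, after optimisation over the centre, the shape and the radial distribution of the proposal. Theorem~\ref{th:mode} does the same for ellipsoids built from the mode and the Hessian, which break down earlier, at $d\asymp n^{1/2}$. In neither case can radial quadrature reduce the exponent.

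The proofs borrow three ideas. Katsevich \& Rigollet (2024) used the fact that the variational Gaussian removes the first two Hermite components of the log-weight. Normal approximation from a bound on the Hessian goes back to Chatterjee (2009); see also Nourdin \& Peccati (2012). Chatterjee \& Diaconis (2018) related the sample size of importance sampling to the typical log-weight. Curvature properties of the probit likelihood under random designs are studied by Chak et al.\ (2026), although we do not use their results.

\section{Nested ellipsoids: A description}
\subsection{Principle}\label{sec:ne}

Write $f=\pi L$, $p=f/Z$ and $V=-\log f$. Choose a Gaussian instrumental prior $\widetilde\pi=\N(a,\widetilde\Sigma)$ and integers $N$ and $j$. For $i=1,\dots,j$, independently, proceed as follows:
\begin{itemize}
\item[--] set $X_i=\exp\{-(i-U_i)/N\}$, where $U_i$ is uniform on $(0,1)$;
\item[--] set $\theta_i=a+r_i^{1/2}\widetilde\Sigma^{1/2}\omega_i$, where $r_i$ is the $X_i$-quantile of the $\chi^2(d)$ distribution and $\omega_i$ is uniform on the unit sphere.
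\end{itemize}
The estimator is
\begin{equation}\label{eq:ne}
\widehat Z=\sum_{i=1}^j\frac{X_i}{N}\,\frac{f(\theta_i)}{\widetilde\pi(\theta_i)} .
\end{equation}
Chopin \& Robert (2010) use the fixed grid $X_i=e^{-i/N}$, with weights $X_{i-1}-X_i$. The variables $U_i$ remove the quadrature bias, and our statements about nested ellipsoids refer to this randomised form.

\subsection{Variations}\label{sec:var}

A density is elliptical, with centre $a$ and positive definite shape matrix $A$, if it is a function of $(\theta-a)^TA(\theta-a)$. Let $\mathcal E_J$ be the set of mixtures of at most $J$ elliptical densities, each with its own centre, shape and radial distribution.

An \emph{importance scheme} with $T$ points and proposal $q$ consists of random points $\theta_1,\dots,\theta_T$ whose marginal distributions average to $q$, together with the estimator
\[
\widehat Z=\frac1T\sum_{t=1}^T f(\theta_t)/q(\theta_t).
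\]
The points may be dependent, and $q$ may depend on the data in any way. This covers Gaussian and Student proposals, with or without stratification or antithetic draws. It also covers \eqref{eq:ne}, for which $T=j$ and
\begin{equation}\label{eq:qne}
q(\theta)=\frac{N\widetilde\pi(\theta)}{jX(\theta)}\,1\{X(\theta)>e^{-j/N}\}\in\mathcal E_1 .
\end{equation}
Here $X(\theta)$ is the $\widetilde\pi$-probability of the solid ellipsoid whose boundary passes through $\theta$.

Two Gaussian proposals play a special role. The Laplace approximation is $\N(\hat\theta,\hat H^{-1})$, where $\hat\theta$ is the posterior mode and $\hat H=\nabla^2V(\hat\theta)$. The variational approximation $\gamma=\N(m,S)$ minimises $\KL(\gamma,p)=E_\gamma\log(\gamma/p)$ among Gaussian distributions. It satisfies
\begin{equation}\label{eq:vb}
E_\gamma\nabla V=0,\qquad E_\gamma\nabla^2V=S^{-1}.
\end{equation}
In the models below, it solves a convex problem that involves only one-dimensional integrals (Opper \& Archambeau, 2009; Challis \& Barber, 2013). We measure cost by the number of draws, and do not count this preliminary optimisation.

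\subsection{The regression model}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\phi_d$ for the standard Gaussian density on $\mathbb R^d$.

\begin{assumption}\label{as}
As $n\to\infty$, $\log n\le d=o(n)$, and the following conditions hold for a fixed $K$.
\begin{itemize}
\item[(i)] The pairs $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, are independent copies of $(x,y)$, with $\pr(y\mid x)=F(yx^T\theta_0)$. Here $F$ is the standard normal or the logistic distribution function, and $1/K\le|\theta_0|\le K$.
\item[(ii)] We have $E(xx^T)=I$. For every unit vector $u$, the sub-Gaussian norm of $u^Tx$ is at most $K$. For every matrix $A$, $\{E(x^TAx-\tr A)^4\}^{1/4}\le K\|A\|_F$.
\item[(iii)] The likelihood is $L(\theta)=\prod_iF(y_ix_i^T\theta)$, and the prior is $\N(0,\Omega)$ with $\|\Omega^{-1}\|\le Kd$.
\end{itemize}
\end{assumption}

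By the Hanson--Wright inequality (Rudelson \& Vershynin, 2013), condition (ii) holds for independent, standardised, uniformly sub-Gaussian covariates, with or without an intercept. Our conclusions are invariant under linear changes of parameter, so they apply to correlated covariates whenever Assumption~\ref{as} holds after whitening. Condition (iii) includes the prior $\N(0,10^2I)$ of Chopin \& Robert (2010), as well as $\N(0,I/d)$.

Let $\psi=-\log F$ and $t=x^T\theta_0$, and define
\[
h=E\{\psi''(yt)\},\qquad H=E\{\psi''(yt)xx^T\},\qquad b=E\{y\psi'''(yt)x\},
\]
\begin{equation}\label{eq:const}
\kappa=\frac{E\{\psi'''(yt)^2\}}{6h^3},\qquad \lambda=\frac{b^TH^{-1}b}{4h^2},\qquad s_n^2=\frac{d^3}{n^2}+\frac dn .
\end{equation}
These quantities may vary with $n$. The letters $c$ and $C$ denote positive constants that depend at most on $K$ and $F$, and that may change from line to line. The following lemma is proved in Appendix~1.

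\begin{lemma}\label{lem:const}
The function $\psi''$ is positive, and $\psi''$, $\psi'''$ and $\psi''''$ are bounded. Under Assumption~\ref{as}, the numbers $h$, $\kappa$, $\lambda$ and the eigenvalues of $H$ all lie in an interval $[c,C]$.
\end{lemma}

\section{A limit theorem for the posterior distribution}

In the coordinates $z=S^{-1/2}(\theta-m)$, the posterior is a perturbation of $\phi_d$. The perturbation need not be small, but its Hessian is small where the posterior has its mass. Our first step shows that such a property makes the importance weights behave like log-normal variables, even when their variance is large. It does not involve the regression model.

\begin{lemma}\label{lem:near}
Let $W$ be a smooth function on $\mathbb R^d$ with $\|\nabla^2W\|\le\delta\le1/3$ everywhere. Suppose that $W$, $\nabla W$ and $\nabla^2W$ have mean zero under $\phi_d$. Put $\sigma^2=E_{\phi_d}W^2$, $\tau^2=E_{\phi_d}|\nabla W|^2$ and $\nu\propto e^{-W}\phi_d$.
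\begin{itemize}
\item[(a)] Both $\KL(\phi_d,\nu)$ and $\KL(\nu,\phi_d)$ are within $9\delta\tau^2$ of $\sigma^2/2$, and $\var_\nu(W)\le8\tau^2$.
\item[(b)] The mean $\mu$ and covariance $\Sigma$ of $\nu$ satisfy $|\mu|+\|\Sigma-I\|_F\le C\delta\tau$.
\item[(c)] If $\sigma>0$, the distribution of $W$ under $\phi_d$ is within $4\delta\tau/\sigma^2$ of $\N(0,\sigma^2)$ in total variation.
\end{itemize}
\end{lemma}

The next lemma places the regression posterior in this framework and evaluates $\sigma$. In its statement, $p$ is expressed in the coordinates $z$.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as}, with probability tending to one, there is a function $W$ as in Lemma~\ref{lem:near}, with $\delta=o_P(1)$, that has the following properties.
\begin{itemize}
\item[(a)] Put $\eps_n=\exp(-cn^{1/2})$. We have $|\log(p/\nu)|\le\eps_n$ on a ball that has probability at least $1-\eps_n$ under each of $p$, $\nu$ and $\phi_d$. Also, $|\KL(\phi_d,p)-\KL(\phi_d,\nu)|\le\eps_n$.
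\item[(b)] We have $\tau=O_P(s_n)$ and $\sigma=\{\kappa^{1/2}+o_P(1)\}d^{3/2}/n+O_P\{(d/n)^{1/2}\}$.
\item[(c)] The mode $\hat z=S^{-1/2}(\hat\theta-m)$ and the Hessian $\hat A=S^{1/2}\hat HS^{1/2}$ satisfy
\[
|\hat z|^2=\{\lambda+o_P(1)\}d^2/n,\qquad \|\hat A-I\|=o_P(1),\qquad \|\hat A-I\|_F=O_P(s_n).
\]
\end{itemize}
\end{lemma}

The order $d^3/n^2$ has a simple origin. The linear predictor of each observation has posterior variance close to $d/(nh)$. Its cubic term therefore adds a multiple of $(d/n)^3$ to the variance of the log-weight, and the $n$ contributions are nearly orthogonal.

To obtain lower bounds, we must also rule out every other elliptical proposal, however degenerate. The following lemma does so, again without reference to the regression model.

\begin{lemma}\label{lem:ell}
Let $\nu$ be a smooth density on $\mathbb R^d$ with mean zero, identity covariance, and $I/2\preceq-\nabla^2\log\nu\preceq2I$. There are absolute constants $c_0,C_0>0$ and, for each $\eta>0$, numbers $M$ and $d_0$ depending only on $\eta$, such that the following statements hold for $d\ge d_0$.
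\begin{itemize}
\item[(a)] Let $q$ be elliptical with centre $a$ and shape $A$, where $\det A=1$, and put $\rho^2=(z-a)^TA(z-a)$. Then $q(z)\le M\phi_d(z)(|z|/\rho)^{d-2}$ with $\nu$-probability at least $1-\eta$.
\item[(b)] If $q\in\mathcal E_J$ and $\log J\le c_0d$, then $q\le MJ^{C_0}\phi_d$ with $\nu$-probability at least $1-\eta$.
\end{itemize}
\end{lemma}

Thus, on most of the mass of $\nu$, no elliptical density exceeds the Gaussian with the same first two moments by more than a constant factor. Lemmas~\ref{lem:near}--\ref{lem:ell} are proved in Appendices~2--4, and they are combined in Appendix~5 to give our main result.

\begin{theorem}\label{th:tv}
Under Assumption~\ref{as}, the following statements hold.
\begin{itemize}
\item[(a)] The variational approximation satisfies
\[
\{2\,\KL(\gamma,p)\}^{1/2}=\{\kappa^{1/2}+o_P(1)\}\frac{d^{3/2}}{n}+O_P\{(d/n)^{1/2}\}.
\]
\item[(b)] Both $\|p-\gamma\|_{\TV}$ and the infimum of $\|p-q\|_{\TV}$ over all Gaussian distributions $q$ are equal to
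\[
2\Phi\left(\frac{\kappa^{1/2}d^{3/2}}{2n}\right)-1+o_P(1).
\]
\item[(c)] If $d^3/n^2\to\infty$ and $\log J=o(d^3/n^2)$, then $\inf_{q\in\mathcal E_J}\|p-q\|_{\TV}\to1$ in probability.
\end{itemize}
\end{theorem}

By (b), some Gaussian approximation is consistent in total variation if and only if $d=o(n^{2/3})$. By (a) and Pinsker's inequality, $\|p-\gamma\|_{\TV}=O_P(s_n)$, and $s_n$ is of smaller order than the rate $d/n^{1/2}$ of Katsevich \& Rigollet (2024). Finally, $\KL(\gamma,p)$ is the gap between $\log Z$ and its variational lower bound. That bound is therefore accurate to $o_P(1)$ exactly when $d=o(n^{2/3})$.

\section{Impact of dimensionality}
\subsection{The best ellipsoids}

We pass from weights to sample sizes through a version of the argument of Chatterjee \& Diaconis (2018). The proofs for this section are in Appendix~6.

\begin{lemma}\label{lem:cd}
Fix the data, consider an importance scheme with $T$ points, and put $w=p/q$, with $w=\infty$ where $q=0$. For all $M,\eta>0$,
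\[
\pr(\widehat Z/Z>\eta)\le T/M+p(w\le M)/\eta .
\]
If the points are independent, then also $E|\widehat Z/Z-1|\le(M/T)^{1/2}+2p(w>M)$.
\end{lemma}

Below, convergence in probability refers jointly to the data and the simulation. We call $\widehat Z$ consistent if $\widehat Z/Z\to1$ in this sense.

\begin{theorem}\label{th:best}
Let Assumption~\ref{as} hold, fix $\eps\in(0,1)$, and put $\Lambda_n=\kappa d^3/(2n^2)$.
\begin{itemize}
\item[(a)] Suppose that $\Lambda_n\to\infty$ and $\log J=o(\Lambda_n)$. For every importance scheme with $q\in\mathcal E_J$ and $\log T\le(1-\eps)\Lambda_n$, we have $\widehat Z/Z\to0$ in probability.
\item[(b)] If $T\to\infty$ and $\log T\ge(1+\eps)\Lambda_n$, then importance sampling with $T$ independent draws from $\gamma$ is consistent.
\item[(c)] If $N\to\infty$ and $\log N\ge(1+\eps)\Lambda_n$, then the estimator \eqref{eq:ne} with $\widetilde\pi=\N(m,2S)$ and $j=Nd$ is consistent.
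\end{itemize}
\end{theorem}

For $d=O(n^{2/3})$, any diverging number of draws from $\gamma$ suffices. Beyond that range, the optimal exponent is $\Lambda_n$. Gaussian importance sampling attains it, and so do nested ellipsoids when $\log d=o(\Lambda_n)$. Heavier tails, stratification and antithetic draws cannot lower it.

\subsection{Ellipsoids based on the mode and the Hessian}

The first strategy of Chopin \& Robert (2010, \S7.3) centres the ellipsoids at $\hat\theta$ and gives them a shape proportional to $\hat H$. By Lemma~\ref{lem:reg}(c), this centre is misplaced by about $\lambda^{1/2}d/n^{1/2}$ posterior standard deviations. No choice of radial distribution repairs the error.

\begin{theorem}\label{th:mode}
Let Assumption~\ref{as} hold, fix $\eps\in(0,1)$, and put $\Lambda_n'=\lambda d^2/(2n)$.
\begin{itemize}
\item[(a)] Suppose that $\Lambda_n'\to\infty$. For every importance scheme whose proposal is elliptical with centre $\hat\theta$ and shape proportional to $\hat H$, and with $\log T\le(1-\eps)\Lambda'_n$, we have $\widehat Z/Z\to0$ in probability.
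\item[(b)] Parts (b) and (c) of Theorem~\ref{th:best} hold with $(m,S,\Lambda_n)$ replaced by $(\hat\theta,\hat H^{-1},\Lambda'_n)$.
\end{itemize}
\end{theorem}

The two tunings are far apart. If $d\asymp n^{2/3}$, the mode and the Hessian require $\exp(cn^{1/3})$ draws, whereas the variational Gaussian requires only $T\to\infty$.

\section{A probit example}

The constant $\kappa$ depends only on the distribution of $x^T\theta_0$, so it is given by one-dimensional integrals. For the probit link, $\psi''(0)=2/\pi$ and $\psi'''(0)=(2/\pi)^{1/2}(1-4/\pi)$. For weak signals, therefore, $\kappa$ is close to
\[
(4-\pi)^2/24\approx0.031 .
\]
With this value, $\Lambda_n$ reaches one only when $d^3/n^2$ is about $65$. The small constant is consistent with the good performance of Gaussian proposals reported by Chopin \& Ridgway (2017). The growth is rapid afterwards, since doubling $d$ multiplies the logarithm of the cost by eight. These figures evaluate the asymptotic formula and are not simulation results.

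\section{Discussion}

Under Assumption~\ref{as}, the difficulty of elliptical importance sampling in high dimension lies in the directions, and not in the radius. This does not contradict the gains observed by Chopin \& Robert (2010) with seven covariates, since a factor that leaves the exponent unchanged can matter greatly when the exponent is small. For larger models, our results favour fitting the ellipsoids variationally over refining the radial rule.

The lower bounds concern importance schemes, and not the computation of $Z$ by any means. Methods based on Markov chains have polynomial cost for log-concave integrands (Kook \& Vempala, 2024). We have not treated the deterministic radial grid, nor determined the exponent when $d/n$ has a positive limit. Logistic regression with $\theta_0=0$ is also excluded, because $\kappa$ vanishes there, and we expect a different boundary in that case. Lemmas~\ref{lem:near} and~\ref{lem:ell} may be useful for other posteriors whose Hessian is nearly constant.

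\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} {\bf20}, no.~72.

Bakry, D., Gentil, I. \& Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Brascamp, H. J. \& Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} {\bf22}, 366--89.

Carbery, A. \& Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} {\bf8}, 233--48.

Chak, M., Rico, Z. F. \& Zanella, G. (2026). Strong log-concavity in probit regression. arXiv:2605.31218.

Challis, E. \& Barber, D. (2013). Gaussian Kullback--Leibler approximate inference. \emph{J. Mach. Learn. Res.} {\bf14}, 2239--86.

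Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Relat. Fields} {\bf143}, 1--40.

Chatterjee, S. \& Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} {\bf28}, 1099--135.

Chopin, N. \& Ridgway, J. (2017). Leave Pima Indians alone: binary regression as a benchmark for Bayesian computation. \emph{Statist. Sci.} {\bf32}, 64--87.

Chopin, N. \& Robert, C. P. (2010). Properties of nested sampling. \emph{Biometrika} {\bf97}, 741--55. arXiv:0801.3887.

Ghosal, S. (2000). Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity. \emph{J. Mult. Anal.} {\bf74}, 49--68.

Katsevich, A. (2023a). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. Preprint.

Katsevich, A. (2023b). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. Preprint.

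Katsevich, A. \& Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. Preprint.

Katsevich, A. \& Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. \emph{Ann. Statist.} {\bf52}, 1384--409.

Kook, Y. \& Vempala, S. S. (2024). Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462.

Nourdin, I. \& Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Opper, M. \& Archambeau, C. (2009). The variational Gaussian approximation revisited. \emph{Neural Comput.} {\bf21}, 786--92.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} {\bf16}, 356--66.

Rudelson, M. \& Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} {\bf18}, no.~82.

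Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} {\bf24}, 130--2.

Shun, Z. \& McCullagh, P. (1995). Laplace approximation of high dimensional integrals. \emph{J. R. Statist. Soc.} B {\bf57}, 749--60.

Skilling, J. (2006). Nested sampling for general Bayesian computation. \emph{Bayesian Anal.} {\bf1}, 833--59.

Spokoiny, V. (2023). Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. \emph{SIAM/ASA J. Uncertain. Quantif.} {\bf11}, 1044--68.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, pp.~210--68. Cambridge University Press.

\endgroup

\section*{Appendix 1}
\subsection*{Proof of Lemma \ref{lem:const}}

The claims about $\psi$ are immediate for the logistic link. For the probit link, $\psi''$ decreases from $1$ to $0$ (Sampford, 1953). Moreover, $\Phi(t)e^{t^2/2}=\int_0^\infty e^{ts}\phi_1(s)\dd s$. Thus $-\psi'''(t)$ and $-\psi''''(t)$ are the third and fourth cumulants of $\N(t,1)$ conditioned to be positive. This distribution is log-concave with variance at most one, so these cumulants are bounded.

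Clearly $H\preceq CI$. By sub-Gaussianity and the Cauchy--Schwarz inequality, there is a constant $t_0$ such that $E\{(u^Tx)^21(|t|>t_0)\}\le1/2$ for every unit vector $u$. Hence $H\succeq cI$, and similarly $c\le h\le C$. Since $|b|^2\le E\{\psi'''(yt)^2\}\le C$, it remains to show that $|b|\ge c$.

We have $b^T\theta_0=E\{t\beta(t)\}$, where $\beta(t)=F(t)\psi'''(t)-F(-t)\psi'''(-t)$. The Paley--Zygmund inequality and sub-Gaussianity give $\pr(c\le|t|\le C)\ge c$. It is therefore enough to show that the continuous odd function $\beta$ is negative on $(0,\infty)$.

For the logistic link, $\beta(t)=F(t)F(-t)\{1-2F(t)\}$. For the probit link, put $R=\phi_1/\Phi$. Then $R'=-\psi''$ and $\psi'''=R(1-t^2-3tR-2R^2)$, so that
\[
\beta(t)=-\phi_1(t)\{R(t)+R(-t)\}\left[3t-2\int_0^t\{\psi''(s)+\psi''(-s)\}\dd s\right].
\]
Now $\psi''(-0.6)<0.75$, $\psi''(0)<0.64$ and $\psi''(0.6)<0.49$. By monotonicity, the integrand is below $1.39$ for $s\le0.6$ and below $1.49$ for $s\ge0.6$. The term in square brackets is thus positive for $t>0$. \qed

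\section*{Appendix 2}
\subsection*{Proof of Lemma \ref{lem:near}}

We recall some standard facts (Brascamp \& Lieb, 1976; Bakry et al., 2014). Suppose that $\alpha I\preceq-\nabla^2\log\nu\preceq\alpha'I$, with $\alpha>0$.
\begin{itemize}
\item[--] The Poincar\'e inequality $\var_\nu(g)\le\alpha^{-1}E_\nu|\nabla g|^2$ holds, and Lipschitz functions have Gaussian tails under $\nu$.
\item[--] The covariance of $\nu$ lies between $I/\alpha'$ and $I/\alpha$, and the marginals of $\nu$ satisfy the same Hessian bounds as $\nu$.
\item[--] By the logarithmic Sobolev and Talagrand inequalities, any smooth positive density $\nu_0$ can be coupled with $\nu$ at mean square distance at most $\alpha^{-2}E_{\nu_0}|\nabla\log(\nu_0/\nu)|^2$.
\end{itemize}

In this appendix, $z\sim\phi_d$. Let $\mathcal P_s$ be the Ornstein--Uhlenbeck semigroup, and define
\[
\xi=\int_0^\infty e^{-s}\mathcal P_s\nabla W\dd s,\qquad \Gamma=\xi^T\nabla W .
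\]
Then $W=z^T\xi-\mathrm{div}\,\xi$, $\|\nabla\xi\|\le\delta$ and $E|\xi(z)|^2\le\tau^2$. Gaussian integration by parts gives $E(Wg)=E(\xi^T\nabla g)$. For $s\in[0,1]$, let $\nu_s\propto e^{-sW}\phi_d$. The choices $g=W$ and $g=e^{-sW}$ give
\[
E\Gamma(z)=\sigma^2,\qquad E_{\nu_s}W=-sE_{\nu_s}\Gamma .
\]
Couple $z$ with $z'\sim\nu_s$ so that $\Delta=z'-z$ satisfies $E|\Delta|^2\le4\tau^2$. Since
\[
|\Gamma(z')-\Gamma(z)|\le\delta|\Delta|\{|\xi(z)|+|\nabla W(z)|+\delta|\Delta|\},
\]
we obtain $|E_{\nu_s}\Gamma-\sigma^2|\le6\delta\tau^2$. The first claim in (a) now follows from
\[
\KL(\phi_d,\nu)=\log Ee^{-W(z)}=\int_0^1sE_{\nu_s}\Gamma\dd s,\qquad \KL(\nu,\phi_d)=E_\nu\Gamma-\KL(\phi_d,\nu).
\]
From now on, take $s=1$. The coupling gives $E_\nu|\nabla W|^2\le(\tau+2\delta\tau)^2\le4\tau^2$, and the Poincar\'e inequality completes the proof of (a).

For (b), integration by parts gives $\mu=-E_\nu\nabla W$. As $E\nabla W(z)=0$, it follows that $|\mu|\le2\delta\tau$. For any symmetric matrix $B$, the Gaussian Poincar\'e inequality and the condition $E\nabla^2W(z)=0$ give
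\begin{equation}\label{eq:B}
E|B\nabla W(z)|^2\le\delta^2\|B\|_F^2,\qquad E\{z^TB\nabla W(z)\}=0 .
\end{equation}
Take $B=\Sigma-I$, so that $\|B\|\le2\delta$. The identity $E[z'^TB\{z'+\nabla W(z')\}]=\tr B$ can be written as
\[
\|B\|_F^2=-\mu^TB\mu-E\{z'^TB\nabla W(z')\}.
\]
With $D=\nabla W(z')-\nabla W(z)$, we have $|D|\le\delta|\Delta|$ and
\[
z'^TB\nabla W(z')=z^TB\nabla W(z)+\Delta^TB\nabla W(z)+z^TBD+\Delta^TBD .
\]
By \eqref{eq:B} and the Cauchy--Schwarz inequality, $\|B\|_F^2\le4\delta\tau\|B\|_F+C\delta^2\tau^2$. This proves (b).

Finally, $|\nabla\Gamma|\le\delta(|\xi|+|\nabla W|)$, so $\var\{\Gamma(z)\}\le4\delta^2\tau^2$. The total variation distance in (c) is at most $2E|\Gamma(z)-\sigma^2|/\sigma^2$ (Nourdin \& Peccati, 2012, Theorem~5.1.3), and (c) follows. \qed

\section*{Appendix 3}
\subsection*{Proof of Lemma \ref{lem:reg}}

Write $\ell_i(s)=\psi(y_is)$ and $r=(d/n)^{1/4}$. Then $r\to0$, $nr^2/d\to\infty$ and $nr^2\ge n^{1/2}$. Let $\mathcal B=\{\theta:|\theta-\theta_0|\le r\}$. Inequalities involving the data are understood to hold with probability tending to one.

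\medskip\noindent\emph{Step 1: the Hessian.}
For $n$ independent, identically distributed sub-Gaussian vectors, the empirical second moment matrix has error $O_P\{(d/n)^{1/2}\}$ in operator norm (Vershynin, 2012, Theorem~5.39 and Remark~5.40). Hence
\[
\sum_ix_ix_i^T\preceq2nI,\qquad 0\preceq\nabla^2V\preceq CnI\ \text{ everywhere},\qquad \|n^{-1}\nabla^2V(\theta_0)-H\|=o_P(1).
\]
Since $d\ge\log n$, a union bound also gives $\max_i|x_i|^2\le Cd$. We claim that
\begin{equation}\label{eq:hess}
\sup_{\theta\in\mathcal B}\|n^{-1}\nabla^2V(\theta)-H\|=o_P(1).
\end{equation}
Fix $M>0$ and let $G(u)^2=n^{-1}\sum_i(|x_i^Tu|-M)_+^2$. The function $\ell_i''$ is bounded and Lipschitz. Separating the terms with $|x_i^Tu|>2M$ therefore gives, for $|u|=1$ and $\theta\in\mathcal B$,
\[
n^{-1}\sum_i|\ell_i''(x_i^T\theta)-\ell_i''(x_i^T\theta_0)|(x_i^Tu)^2\le C\{G(u)^2+M^2r\}.
\]
The function $G$ is $2^{1/2}$-Lipschitz, and $EG(u)^2\le Ce^{-cM^2}$. For fixed $\eta\in(0,1)$, apply Bernstein's inequality on an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. As $d=o(n)$, this gives $\sup_uG(u)\le Ce^{-cM^2}+2\eta+o_P(1)$. Letting $M\to\infty$ and $\eta\to0$ after $n\to\infty$ proves \eqref{eq:hess}.

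\medskip\noindent\emph{Step 2: localisation.}
The score at $\theta_0$ has mean zero, and $|\psi'(s)|\le C(1+|s|)$. Including the prior term, we get $|\nabla V(\theta_0)|=O_P\{(nd)^{1/2}\}$. By \eqref{eq:hess} and convexity, $|\hat\theta-\theta_0|=O_P\{(d/n)^{1/2}\}=o_P(r)$. For the same reasons, with $\Delta=\theta-\hat\theta$,
\[
cn|\Delta|\min(|\Delta|,r)\le V(\theta)-V(\hat\theta)\le Cn|\Delta|^2\qquad(\theta\in\mathbb R^d).
\]
For fixed $\eta\in(0,1]$,
\[
\int_{|\Delta|>\eta r}e^{-cn\eta r|\Delta|}\dd\Delta\le e^{-c\eta^2nr^2/2}\left(\frac{Cd^{1/2}}{\eta nr}\right)^d .
\]
Since $d=o(nr^2)$, it follows that
\begin{equation}\label{eq:tail}
(c/n)^{d/2}\le Z/f(\hat\theta)\le(C/n)^{d/2},\qquad p(|\Delta|>\eta r)\le e^{-c\eta^2nr^2}.
\end{equation}

These bounds give $\KL(\gamma,p)\le\KL\{\N(\hat\theta,I/n),p\}\le Cd$. For any event $\mathcal A$, we have $\gamma(\mathcal A)\le\{\KL(\gamma,p)+\log2\}/\log\{1/p(\mathcal A)\}$. Thus $\gamma(|\Delta|>r/8)=o(1)$, and so $\gamma(\mathcal B)\to1$. By \eqref{eq:vb}, \eqref{eq:hess} and the global bound on $\nabla^2V$,
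\begin{equation}\label{eq:S}
\|n^{-1}S^{-1}-H\|=o_P(1).
\end{equation}
In particular $E_\gamma|\theta-m|^2\le Cd/n=o(r^2)$, which forces $|m-\hat\theta|\le r/4$. By \eqref{eq:vb} again, $|\nabla V(m)|\le CnE_\gamma|\theta-m|\le C(nd)^{1/2}$. Strong convexity on $\mathcal B$ then yields
\begin{equation}\label{eq:m}
|m-\hat\theta|\le C(d/n)^{1/2},\qquad E_\gamma|\theta-\theta_0|^2=O_P(d/n).
\end{equation}

\medskip\noindent\emph{Step 3: proof of (a).}
Define $U(z)=V(m+S^{1/2}z)-|z|^2/2-\text{constant}$, with the constant chosen so that $E_{\phi_d}U=0$. By \eqref{eq:vb}, the Hermite components of $U$ of degree at most two vanish. Let $R=cn^{1/2}r$, with $c$ small enough that $\{|z|\le2R\}$ is mapped into $\mathcal B$. Then $\|\nabla^2U\|=o_P(1)$ uniformly on this ball, and $\|\nabla^2U\|\le C$ everywhere.

Let $U_0$ be the affine Taylor polynomial of $U$ at zero. Let $\chi$ be a fixed smooth function that equals one on $[0,1]$ and zero on $[2,\infty)$, and put
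\[
W_1=U_0+\chi(|z|/R)(U-U_0).
\]
Then $\sup_z\|\nabla^2W_1\|=o_P(1)$. The difference $U-W_1$ vanishes for $|z|\le R$, while it and its gradient are bounded by $C(1+|z|^2)$. Since $R^2/d\to\infty$, both have $L^2(\phi_d)$ norm at most $e^{-cR^2}$.

Obtain $W$ from $W_1$ by subtracting its Hermite components of degree at most two. These are also the components of $W_1-U$, so their norm is at most $e^{-cR^2}$. Hence $W$ satisfies the conditions of Lemma~\ref{lem:near} with $\delta=o_P(1)$. Moreover, $|U-W|\le e^{-cR^2}$ for $|z|\le R$, and $U-W$ and its gradient have $L^2(\phi_d)$ norm at most $e^{-cR^2}$.

The set $\{|z|>R\}$ has probability at most $e^{-cR^2}$ under $\phi_d$, and also under $p$ by \eqref{eq:tail} and \eqref{eq:m}. The same holds under $\nu$ by Gaussian concentration, because $\tau^2\le\delta^2d$ and Lemma~\ref{lem:near}(b) give $E_\nu|z|^2\le Cd$. Comparing integrals over the ball shows that $\log E_{\phi_d}e^{-U}$ and $\log E_{\phi_d}e^{-W}$ differ by at most $e^{-cR^2}$. These two quantities are the divergences in (a), and (a) follows.

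\medskip\noindent\emph{Step 4: moments of the covariates.}
Put $u_i=H^{-1/2}x_i$. For any matrix $A$,
\[
\tr\{A(H-hI)\}=\mathrm{cov}\{\psi''(yt),x^TAx\}\le C\|A\|_F .
\]
Hence $\|H-hI\|_F\le C$ and $|\tr H^{-1}-d/h|\le Cd^{1/2}$. Assumption~\ref{as}(ii) now gives, for $i\ne k$ and each fixed even integer $l$,
\begin{equation}\label{eq:mom}
E(|u_i|^2/d-1/h)^2\le C/d,\qquad E|u_i|^l\le C_ld^{l/2},\qquad E(u_i^Tu_k)^l\le C_ld^{l/2}.
\end{equation}
Let $A$ be a tensor of order three with matrix slices $A_1,\dots,A_d$, and let $x^{(k)}$ be the $k$th coordinate of $x$. Then
\[
\langle A,x^{\otimes3}\rangle=\sum_kx^{(k)}\tr A_k+\sum_kx^{(k)}(x^TA_kx-\tr A_k).
\]
The $L^2$ norm of the first sum is $\{\sum_k(\tr A_k)^2\}^{1/2}$, and that of the second is at most $C\sum_k\|A_k\|_F$. Both are at most $Cd^{1/2}\|A\|_F$. Put $g_i=\ell_i'''(x_i^T\theta_0)$ and $Y_i=g_iu_i^{\otimes3}$. Since $g_i$ is bounded, duality gives
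\begin{equation}\label{eq:mean}
\|EY_1\|_F\le Cd^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 5: proof of (b).}
By Step 3, we may compute $\sigma$ and $\tau$ with $U$ in place of $W$. Let $U_k$ be the Hermite component of $U$ of degree $k$, and let $\|\cdot\|_2$ be the $L^2(\phi_d)$ norm. Up to the negligible errors of Step 3, $\sigma^2=\sum_{k\ge3}\|U_k\|_2^2$ and $\tau^2=\sum_{k\ge3}k\|U_k\|_2^2$. Furthermore,
\[
\|U_3\|_2^2=\tfrac16\|E_{\phi_d}\nabla^3U\|_F^2,\qquad \sum_{k\ge4}k\|U_k\|_2^2\le E_{\phi_d}\|\nabla^4U\|_F^2 .
\]
Put $v_i=S^{1/2}x_i$. For $k=3,4$, we have $\nabla^kU=\sum_i\ell_i^{(k)}(x_i^T\theta)v_i^{\otimes k}$. By \eqref{eq:S}, the singular values of $S^{1/2}(nH)^{1/2}$ are $1+o_P(1)$. Replacing $v_i$ by $n^{-1/2}u_i$ therefore changes these Frobenius norms only by a factor $1+o_P(1)$. By \eqref{eq:mom},
\[
E_{\phi_d}\|\nabla^4U\|_F^2\le Cn^{-4}\sum_{i,k}(u_i^Tu_k)^4=O_P(d^4/n^3+d^2/n^2)=o_P(d^3/n^2).
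\]

For the cubic term, write $E_\gamma\ell_i'''(x_i^T\theta)=g_i+e_i$. As $\ell_i'''$ is Lipschitz, \eqref{eq:m} gives $\sum_ie_i^2=O_P(d)$. Consequently,
\[
\Big\|\sum_ie_iu_i^{\otimes3}\Big\|_F^2\le\Big(\sum_ie_i^2\Big)\Big[\max_i|u_i|^6+\Big\{\sum_{i\ne k}(u_i^Tu_k)^6\Big\}^{1/2}\Big]=O_P(d^4+nd^{5/2})=o_P(nd^3).
\]
Next, let $\bar Y_i=Y_i-EY_i$. The sum $\sum_{i\ne k}\langle\bar Y_i,\bar Y_k\rangle$ has mean zero and variance at most $2n^2E\langle Y_1,Y_2\rangle^2\le Cn^2d^3$. By \eqref{eq:mom}, \eqref{eq:mean} and the law of large numbers,
\[
\sum_i\|\bar Y_i\|_F^2=\sum_ig_i^2|u_i|^6+o_P(nd^3)=\{6\kappa+o_P(1)\}nd^3 .
\]
Thus $\|\sum_i\bar Y_i\|_F^2=\{6\kappa+o_P(1)\}nd^3$. Adding back $nEY_1$, whose norm is at most $Cnd^{1/2}$, we obtain
\[
\|U_3\|_2=\{\kappa^{1/2}+o_P(1)\}d^{3/2}/n+O_P\{(d/n)^{1/2}\}.
\]
Together with the bound on the higher components, this proves (b).

\medskip\noindent\emph{Step 6: proof of (c).}
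We have $\max_i|v_i|^2\le Cd/n$ and $\sum_iv_iv_i^T\preceq CI$. Since $E_{\phi_d}\nabla U=0$, a Taylor expansion of $\ell_i'$ about $x_i^Tm$ gives
\[
\nabla U(0)=-\sum_iv_i\{E_\gamma\ell_i'(x_i^T\theta)-\ell_i'(x_i^Tm)\}=-\frac12\sum_iv_i|v_i|^2\{\ell_i'''(x_i^Tm)+O(|v_i|)\}.
\]
By \eqref{eq:S}, \eqref{eq:m} and \eqref{eq:mom}, this equals $-\{d/(2nh)\}\sum_iv_i(g_i+e_i')$, where $\sum_ie_i'^2=o_P(n)$. It follows that $|\sum_iv_ie_i'|=o_P(n^{1/2})$. Also, $|\sum_ig_ix_i-nb|=O_P\{(nd)^{1/2}\}$, and so
\[
\Big|\sum_ig_iv_i\Big|^2=n\{b^TH^{-1}b+o_P(1)\}.
\]
Hence $|\nabla U(0)|^2=\{\lambda+o_P(1)\}d^2/n$. By \eqref{eq:m}, $\hat z$ lies in the ball where $\|\nabla^2U\|=o_P(1)$. This gives $\|\hat A-I\|=o_P(1)$, and the equation $\hat z+\nabla U(\hat z)=0$ gives $|\hat z|=\{1+o_P(1)\}|\nabla U(0)|$.

Lastly, $\hat A-I=\sum_ie_i''v_iv_i^T$, where $e_i''=\ell_i''(x_i^T\hat\theta)-E_\gamma\ell_i''(x_i^T\theta)$. Taylor expansion about $x_i^Tm$ gives $|e_i''|\le C(|v_i^T\hat z|+|v_i|^2)$, so $\sum_ie_i''^2=O_P(d^2/n)$. Therefore
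\[
\|\hat A-I\|_F^2=\sum_{i,k}e_i''e_k''(v_i^Tv_k)^2\le\Big(\sum_ie_i''^2\Big)\max_i\sum_k(v_i^Tv_k)^2=O_P(d^3/n^2).
\]
This completes the proof. \qed

\section*{Appendix 4}
\subsection*{Proof of Lemma \ref{lem:ell}}

Here $z\sim\nu$, $\Psi=-\log\nu$, and all constants are absolute. We use two published inequalities.
\begin{itemize}
\item[--] If $P$ is a polynomial of degree at most two with $E|P|>0$, log-concavity gives $\pr(|P|\le\alpha E|P|)\le C\alpha^{1/2}$ (Carbery \& Wright, 2001, Theorem~8).
\item[--] Since $z$ is centred and its Lipschitz functions have Gaussian tails, $|z^TBz-\tr B|\le C(\|B\|_Fs^{1/2}+\|B\|s)$ with probability at least $1-2e^{-s}$ (Adamczak, 2015).
\end{itemize}
Let $k_d$ be the $\chi^2(d)$ density and $\omega_d$ the area of the unit sphere. The Poincar\'e inequality gives $\var(|z|^2)\le8d$. By Chebyshev's inequality and Stirling's formula, there is an $M_1$ depending only on $\eta$ such that, for large $d$,
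\begin{equation}\label{eq:shell}
|z|^2\ge d/2,\qquad d^{1/2}k_d(|z|^2)\ge1/M_1
\end{equation}
with probability at least $1-\eta/2$.

\medskip\noindent\emph{Step 1: the radial distribution.}
Let $q$ be as in (a), and let $g$ be the density of $\log\rho$ under $q$. Then $q(z)=g(\log\rho)/(\omega_d\rho^d)$. Write $z=e^lu$ with $|u|=1$. Under $\nu$, the pair $(l,u)$ has density $\zeta(l,u)=e^{dl}\nu(e^lu)$, and $\partial_l\zeta=(d-z^T\nabla\Psi)\zeta$. Integration by parts gives
\[
E(d-z^T\nabla\Psi)^2=d+E(z^T\nabla^2\Psi\,z)\le3d .
\]
Since $\zeta$ vanishes at both ends of each ray, $\sup_l\zeta\le\frac12\int|\partial_l\zeta|\dd l$. Hence $\int\sup_l\zeta(l,u)\dd u\le(3d)^{1/2}/2$.

Along each ray, $\rho^2$ is a quadratic function of $e^l$, so $\log\rho$ has at most two intervals of monotonicity. Its derivative in $l$ is $P(z)/\rho^2$, where $P(z)=z^TA(z-a)$. A change of variable on each interval gives
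\[
E\{g(\log\rho)|P(z)|/\rho^2\}\le(3d)^{1/2}.
\]
Now $E|P|\ge\tr A\ge d$, because $\det A=1$. Let $s\ge1$. By the Markov and Carbery--Wright inequalities, $g(\log\rho)\le2e^{3s}d^{-1/2}\rho^2$ outside an event of probability at most $Ce^{-s}$. Since $2k_d(|z|^2)=\omega_d|z|^{d-2}\phi_d(z)$, this bound can be written as
\begin{equation}\label{eq:qb}
q(z)\le\frac{e^{3s}\phi_d(z)}{d^{1/2}k_d(|z|^2)}\left(\frac{|z|}{\rho}\right)^{d-2}.
\end{equation}
With \eqref{eq:shell}, this proves (a).

\medskip\noindent\emph{Step 2: the centre and the shape.}
We show that, for all $a$, all $A$ with determinant one, and all $s\ge1$,
\begin{equation}\label{eq:rho}
\pr(\rho^2<|z|^2-C_1s)\le5e^{-s}.
\end{equation}
Use an eigenbasis of $A$, with eigenvalues $\alpha_i$. As $\sum_i\log\alpha_i=0$,
\[
\rho^2-|z|^2=\sum_i\{\alpha_i(z_i-a_i)^2-z_i^2-\log\alpha_i\}=Q_1+Q_2,
\]
where $Q_1$ collects the terms with $\alpha_i\le300$ and $Q_2$ the others.

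With sums restricted to the first group, the mean of $Q_1$ is
\[
D=\sum_i(\alpha_i-1-\log\alpha_i+\alpha_ia_i^2)\ge c\sum_i\{(\alpha_i-1)^2+\alpha_i^2a_i^2\}.
\]
Apply Adamczak's inequality to the quadratic part of $Q_1$ and Gaussian concentration to its linear part. With probability at least $1-4e^{-s}$, we get $Q_1\ge D-C(Ds)^{1/2}-Cs\ge-C's$.

Suppose that the second group has $k\ge1$ coordinates, with marginal density $\nu_2$ and mode $w_*$. This marginal satisfies the same Hessian bounds as $\nu$. The upper bound gives $\nu_2(w_*)\le\pi^{-k/2}\le1$. The lower bound gives $\nu_2(w)\le\exp(-|w-w_*|^2/4)$ and $|w_*|^2\le E_{\nu_2}|w-w_*|^2\le2k$. Hence $\nu_2(w)e^{|w|^2/8}\le e^{k/2}$ for all $w$, and
\[
Ee^{-Q_2/8}\le\prod_{i:\,\alpha_i>300}\alpha_i^{1/8}(8\pi e/\alpha_i)^{1/2}\le1 .
\]
Thus $\pr(Q_2<-8s)\le e^{-s}$, which proves \eqref{eq:rho}.

\medskip\noindent\emph{Step 3: mixtures.}
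Take $s=\log J+s_0$, where $s_0$ depends only on $\eta$. For $s_0$ large enough, \eqref{eq:qb} and the bound $\rho^2\ge|z|^2-C_1s$ hold for all $J$ components simultaneously, with probability at least $1-\eta/2$. If $c_0$ is small and $d$ is large, then $C_1s\le d/4$. On the event \eqref{eq:shell}, it follows that
\[
(|z|/\rho)^{d-2}\le(1-2C_1s/d)^{-d/2}\le e^{2C_1s}.
\]
Every component, and therefore the mixture, is then at most $M_1e^{(3+2C_1)s}\phi_d(z)$. This proves (b). \qed

\section*{Appendix 5}
\subsection*{Proof of Theorem \ref{th:tv}}

Lemmas~\ref{lem:near}(a) and~\ref{lem:reg} give $2\,\KL(\gamma,p)=\sigma^2+o_P(s_n^2)$, and (a) follows. They also give $\sigma^2/2=\{1+o_P(1)\}\Lambda_n+o_P(1)$, where $\Lambda_n=\kappa d^3/(2n^2)$. By Lemma~\ref{lem:reg}(a), we may replace $p$ by $\nu$ in statements that hold in probability. Chebyshev's inequality therefore yields, for $\theta\sim p$,
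\begin{equation}\label{eq:w}
\log(p/\gamma)(\theta)=\{1+o_P(1)\}\Lambda_n+O_P(1).
\end{equation}
Let $\gamma_*$ be the Gaussian distribution with the same mean and covariance as $\nu$. By Lemma~\ref{lem:near}(b) and the Poincar\'e inequality, the quadratic function $\log(\gamma/\gamma_*)$ has mean and variance $O(\delta^2\tau^2)$ under $\nu$. Hence \eqref{eq:w} also holds with $\gamma_*$ in place of $\gamma$.

In the coordinates $\tilde z=\Sigma^{-1/2}(z-\mu)$, the distribution $\gamma_*$ becomes $\phi_d$, and $\nu$ satisfies the conditions of Lemma~\ref{lem:ell}. Suppose that $\Lambda_n\to\infty$ and $\log J=o(\Lambda_n)$, so that $\log J=o(d)$. Lemma~\ref{lem:ell}(b) and \eqref{eq:w} show that, for each $\eps\in(0,1)$,
\begin{equation}\label{eq:unif}
\sup_{q\in\mathcal E_J}p\{\log(p/q)\le(1-\eps)\Lambda_n\}\to0
\end{equation}
in probability. The complement of the event in \eqref{eq:unif} has $q$-probability at most $e^{-(1-\eps)\Lambda_n}$. This proves (c).

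For (b), by passing to subsequences we may assume that $\Lambda_n$ has a limit in $[0,\infty]$. If the limit is zero, the result follows from (a) and Pinsker's inequality. If it is infinite, the result follows from (c). Otherwise, write the limit as $\sigma_0^2/2$. Along a further subsequence we may condition on the data, and assume that $\delta\to0$, $\sigma\to\sigma_0$ and $\delta\tau\to0$. Then $\delta\tau^2\to0$ as well along a suitable such subsequence, since $\delta\tau^2=o_P(1)$.

By Lemma~\ref{lem:near}, $W$ converges in distribution to $\N(0,\sigma_0^2)$ under $\phi_d$, and $\log(\nu/\phi_d)=-W-\sigma_0^2/2+o(1)$. The limiting likelihood ratio has mean one. By Le Cam's lemmas, $\nu$ is contiguous to $\phi_d$, and $W$ converges in distribution to $\N(-\sigma_0^2,\sigma_0^2)$ under $\nu$. In particular, $\|\nu-\phi_d\|_{\TV}\to2\Phi(\sigma_0/2)-1$.

Now let $q$ be any sequence of Gaussian distributions. Singular ones are at distance one from $\nu$ and can be ignored. If $q$ has mean $a$ and covariance eigenvalues $\alpha_i$, then, in the eigenbasis,
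\[
\int(q\phi_d)^{1/2}=\prod_i\left(\frac{2\alpha_i^{1/2}}{1+\alpha_i}\right)^{1/2}\exp\left\{-\frac{a_i^2}{4(1+\alpha_i)}\right\}.
\]
Along a subsequence on which this affinity tends to zero, contiguity gives $\|\nu-q\|_{\TV}\to1$. Along one on which it is bounded below, $|a|$ and $\sum_i(\alpha_i^{1/2}-1)^2$ are bounded. In that case $q$ is the distribution of $z+a+Bz$, where $z\sim\phi_d$ and $B$ is symmetric with bounded Frobenius norm. We have
\[
W(z+a+Bz)-W(z)=(a+Bz)^T\nabla W(z)+O(\delta|a+Bz|^2).
\]
By \eqref{eq:B} and the Gaussian Poincar\'e inequality, the first term on the right has mean zero and variance at most $\delta^2(|a|+2\|B\|_F)^2$. Thus $W$ also converges in distribution to $\N(0,\sigma_0^2)$ under $q$. Evaluating $\nu$ and $q$ on the event $\{W\le-\sigma_0^2/2\}$ gives
\[
\liminf\|\nu-q\|_{\TV}\ge\Phi(\sigma_0/2)-\Phi(-\sigma_0/2),
\]
which completes the proof of (b). \qed

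\section*{Appendix 6}
\subsection*{Proof of Lemma \ref{lem:cd}}

Split $\widehat Z/Z=T^{-1}\sum_tw(\theta_t)$ according to whether $w(\theta_t)\le M$. The expected number of points with $w>M$ is $Tq(w>M)\le T/M$. The part of the estimator with $w\le M$ has mean $p(w\le M)$. Markov's inequality gives the first bound.

For independent points, that part has variance at most $T^{-1}E_q\{w^21(w\le M)\}\le M/T$, and its bias is $p(w>M)$. The other part is nonnegative, with mean at most $p(w>M)$. The second bound follows. \qed

\subsection*{Proof of Theorem \ref{th:best}}

For (a), apply Lemma~\ref{lem:cd} with $\log M=(1-\eps/2)\Lambda_n$, and use \eqref{eq:unif} with $\eps/2$ in place of $\eps$.

For (b), take $\log M=\{(1+\eps/2)/(1+\eps)\}\log T$. Then $M/T\to0$ and $\log M-(1+\eps/4)\Lambda_n\to\infty$. By \eqref{eq:w}, $p(w>M)\to0$ in probability, and Lemma~\ref{lem:cd} gives consistency.

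For (c), we compare the density $q$ of \eqref{eq:qne} with $\gamma$. Both are functions of $v=(\theta-m)^TS^{-1}(\theta-m)$, and $v/d\to1$ in probability when $\theta\sim p$. Let $P_d$ be the $\chi^2(d)$ distribution function, so that $X(\theta)=P_d(v/2)$. Suppose that $3d/4\le v\le5d/4$ and that $d$ is large. By Cram\'er's theorem, $P_d(v/2)>e^{-d}=e^{-j/N}$. The density of $v$ under $q$ is therefore
\[
\frac{k_d(v/2)}{2dP_d(v/2)}\ge\frac{(\log k_d)'(v/2)}{2d}\ge\frac1{8d},
\]
where the first inequality follows from the log-concavity of $k_d$. The density of $v$ under $\gamma$ is at most $Cd^{-1/2}$. Hence $p/q\le Cd^{1/2}p/\gamma$ with $p$-probability tending to one. The points are independent and $T=Nd$, so Lemma~\ref{lem:cd} applies with $\log M=\log d+\{(1+\eps/2)/(1+\eps)\}\log N$. \qed

\subsection*{Proof of Theorem \ref{th:mode}}

Work in the coordinates $\tilde z$ of Appendix~5. The mode becomes $a=\Sigma^{-1/2}(\hat z-\mu)$, and the Hessian becomes $\tilde A=\Sigma^{1/2}\hat A\Sigma^{1/2}$. Since $s_n^2=o(\Lambda_n')$, Lemmas~\ref{lem:near}(b) and~\ref{lem:reg}(c) give
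\[
|a|^2=\{2+o_P(1)\}\Lambda_n',\qquad \|\tilde A-I\|=o_P(1),\qquad \|\tilde A-I\|_F=O_P(s_n).
\]
It follows that $(\det\tilde A)^{1/d}=1+O_P(s_nd^{-1/2})$. The last two bounds thus also hold for $\tilde A/(\det\tilde A)^{1/d}$. Let $A$ be either of these two matrices, and put
\[
Q=(\tilde z-a)^TA(\tilde z-a)-|\tilde z|^2-\log\det A .
\]
Under $\nu$, the mean of $Q$ is $a^TAa+O(\|A-I\|_F^2)$. By the Poincar\'e inequality, its variance is $O(|a|^2+\|A-I\|_F^2)$. Hence
\begin{equation}\label{eq:Q}
Q=\{2+o_P(1)\}\Lambda_n'+O_P(1).
\end{equation}
Also, by \eqref{eq:w} for $\gamma_*$, we have $\log(p/\gamma_*)=o_P(\Lambda_n')+O_P(1)$.

For (a), take the matrix with determinant one. Then $Q=\rho^2-|\tilde z|^2$, where $\rho$ does not depend on the radial distribution of $q$. Since $|\tilde z|^2=d\{1+o_P(1)\}$ and $\Lambda_n'=o(d)$,
\[
(d-2)\log(\rho/|\tilde z|)=\frac{d-2}{2}\log(1+Q/|\tilde z|^2)=\{1+o_P(1)\}\Lambda_n' .
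\]
Lemma~\ref{lem:ell}(a) shows that $p\{\log(p/q)\le(1-\eps/2)\Lambda_n'\}\to0$ in probability, uniformly over the radial distribution. Lemma~\ref{lem:cd} then proves (a).

For (b), take $A=\tilde A$. If $q$ is the Laplace approximation, then $\log(\gamma_*/q)=Q/2$. By \eqref{eq:Q}, relation \eqref{eq:w} holds with $q$ and $\Lambda_n'$ in place of $\gamma$ and $\Lambda_n$. Moreover, $(\theta-\hat\theta)^T\hat H(\theta-\hat\theta)/d\to1$ in probability when $\theta\sim p$. These are the only two facts used in the proofs of Theorem~\ref{th:best}(b) and (c), which therefore apply unchanged. \qed

\end{document}
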